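# Learning a Good Convex Combination of Similarity Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When several kernels are available for a learning problem, one can learn a convex combination of them from data [14], at a sample cost only logarithmic in their number [8] (see also [22]). Balcan, Blum and Srebro [4] developed a theory of *good similarity functions*, which need not be positive semidefinite. In [5] they showed that if some convex combination of $n$ such functions is good, then similarities to random landmarks give a feature space with a separator of large $L_1$ margin. Their theorem does not yield a good combination, and they asked whether one can be found, even approximately, within comparable bounds. In this note we strengthen their theorem and answer this question. We show that (a) under the same hypothesis one can learn an explicit, sparse combination that nearly preserves all three goodness parameters, with a sample size still logarithmic in $n$, (b) at constant accuracy our number of labels is optimal up to a factor $O(\log(2/\tau))$, where $\tau$ is the mass of the representative points, and (c) the exponent of our running time is optimal under Gap-ETH, and in general even a very weak approximation is NP-hard.

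## 2 Good Similarity Functions

A learning problem is a distribution $P$ over labeled examples $z=(x,\ell)\in Z=X\times\{-1,1\}$. We are given similarity functions $K_1,\dots,K_n:X\times X\to[-1,1]$. For a probability vector $\alpha$, write

$$K_\alpha=\sum_i\alpha_iK_i,\qquad A_i(z,z')=\ell\ell'K_i(x,x'),\qquad A_\alpha=\sum_i\alpha_iA_i .$$

Throughout, $\epsilon\ge0$, $\gamma,\tau\in(0,1]$ and $\delta,\eta\in(0,1/2]$. All functions are measurable, and $C$ denotes a sufficiently large absolute constant.

Informally, a similarity function is good if most examples are more similar, on average, to representatives of their own class than to those of the other class. It will help to let the representatives come from a second distribution $Q$.

**Definition 1** *For $R:Z\to[0,1]$, call $\mathbf E_Q[R]$ the **mass** of $R$, and define the **margin** of $z$ by*

$$g_{\alpha,R}(z)=\frac{\mathbf E_{z'\sim Q}[R(z')A_\alpha(z,z')]}{\mathbf E_Q[R]}.$$

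*We say $K_\alpha$ is **$(\epsilon,\gamma,\tau)$-good for $(P,Q)$** if some $R$ of mass at least $\tau$ has $P(g_{\alpha,R}<\gamma)\le\epsilon$. When $Q=P$ we say it is good **for $P$**.*

By scaling $R$, we may take its mass to be exactly $\tau$. For $Q=P$ this is the definition of [4, 5], with $R(z')$ the probability that $z'$ is representative. When labels are noisy, we allow this probability to depend on the label. The convention is immaterial for deterministic labels, which all our lower bounds use.

Given landmarks $S=(x'_1,\dots,x'_d)$, let $\phi^S(x)=(K_i(x,x'_j))_{i,j}\in[-1,1]^{nd}$. The result we improve is the following.

**Theorem 1 ([5, Theorem 4])** *If some $K_\alpha$ is $(\epsilon,\gamma,\tau)$-good for $P$, then with probability at least $1-\delta$ over $d=16\log(1/\delta)/(\tau\gamma^2)$ random landmarks, $\phi^S(P)$ admits a separator with error at most $\epsilon+\delta$ at $L_1$ margin $\gamma/2$.*

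Two other choices of $Q$ will be useful. The first is the empirical distribution $Q_S$ of labeled landmarks $z'_1,\dots,z'_d$. Goodness for $(P,Q_S)$ gives a separator of *product form*. Indeed, with $v_j=\ell'_jR(z'_j)/\sum_tR(z'_t)$ we have

$$\|\alpha\otimes v\|_1=1,\qquad \ell\,\langle\alpha\otimes v,\phi^S(x)\rangle=g_{\alpha,R}(z).\tag{1}$$

The second is $P^\circ$, obtained from $P$ by replacing the label with an independent uniform sign. It can be sampled from unlabeled data. Goodness for $(P,P^\circ)$ lets a representative vote with either sign, whatever its true label. If $K_\alpha$ is $(\epsilon,\gamma,\tau)$-good for $P$, then it is $(\epsilon,\gamma,\tau/2)$-good for $(P,P^\circ)$, as witnessed by $R^\circ(x,\sigma)=R(x,\sigma)P(\ell=\sigma\mid x)$.

We need two sampling estimates. Fix a probability space $(\Omega,\pi)$, a function $h:\Omega\times Z\to[-1,1]$ and a number $N\ge2$. Let

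$$\mathcal F=\Big\{z\mapsto\int q(\omega)h(\omega,z)\,d\pi(\omega)\ :\ 0\le q\le N,\ \int q\,d\pi=1\Big\}.$$

Let $\hat D$ be the empirical distribution of $m$ independent draws from a distribution $D$ on $Z$. The first estimate is a margin bound in the style of [20, 15], and is proved by their method.

**Lemma 1** *Let $s\in(0,2]$, let $\lambda,p,\beta\in(0,1/2]$, and let $m\ge C\ln(N/\beta)\ln(1/p)/(\lambda ps^2)$. With probability at least $1-\beta p$, for all $f\in\mathcal F$, all $t\in\mathbb R$ and both orderings $(D_1,D_2)$ of $D,\hat D$,*

$$D_2(f\ge t-s)\ge(1-\lambda)D_1(f\ge t)-p .$$

**Proof:** Let $k=\lceil32s^{-2}\ln(8/p)\rceil$, and for $\omega\in\Omega^k$ put $h_\omega=\frac1k\sum_jh(\omega_j,\cdot)$. Consider the grid of multiples of $s/2$ in $[-1,1]$, which has at most $6/s$ points. Call $\omega$ *bad* if, for some grid point $u$ and some ordering,

$$D_2(h_\omega\ge u)<(1-\lambda)D_1(h_\omega\ge u)-p/4 .$$

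Fix $\omega$ and $u$, and let $a=D(h_\omega\ge u)$. Either ordering requires the empirical frequency to differ from $a$ by more than $y=\lambda a+p/4$. By Chernoff's bound this has probability at most $2e^{-my^2/(2a+y)}\le2e^{-m\lambda p/12}$. So by Fubini's theorem and Markov's inequality, with probability at least $1-\beta p$,

$$\pi^k(\text{bad})\le\frac{12e^{-m\lambda p/12}}{s\beta p}\le\frac{p}{4N^k}.$$

Assume this holds. Let $f\in\mathcal F$ have density $q$, and draw $\omega$ from $(q\pi)^k$. Then $\omega$ is bad with probability at most $p/4$. Also, for each $z$, Hoeffding's inequality gives $\Pr[|h_\omega(z)-f(z)|>s/4]\le p/4$. The claim is trivial unless $s-1<t\le1$, in which case $[t-3s/4,\,t-s/4]$ contains a grid point $u$. Then

$$\begin{aligned}D_2(f\ge t-s)&\ge\mathbf E_\omega D_2(h_\omega\ge u)-p/4\\&\ge(1-\lambda)\mathbf E_\omega D_1(h_\omega\ge u)-3p/4\\&\ge(1-\lambda)D_1(f\ge t)-p.\qquad∎\end{aligned}$$

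The second estimate concerns the average of the top $\tau$ fraction of values of $f$, known as its conditional value at risk (see [18] for related PAC-Bayesian bounds). Writing $u_D(v)=\max\{t:D(f\ge t)\ge v\}$ for the quantiles of $f$, this average is

$$T_\tau(D,f)=\max_{0\le R\le1,\ \mathbf E_DR=\tau}\frac{\mathbf E_D[Rf]}{\tau}=\frac1\tau\int_0^\tau u_D(v)\,dv .$$

**Lemma 2** *Let $s\in(0,1]$, $\beta\in(0,1/2]$ and $m\ge C\ln(N/\beta)\ln(1/(\eta\tau))/(\eta^2\tau s^2)$. With probability at least $1-\beta$, for all $f\in\mathcal F$ and both orderings,*

$$T_{(1-\eta)\tau}(D_2,f)\ge T_\tau(D_1,f)-s .$$

**Proof:** For $j\ge0$ let $s_j=2^{j-1}s$ and $p_j=\eta\tau3^{-j}/6$. For each $j$ with $s_j\le2$, apply Lemma 1 with $s_j$, $p_j$ and $\lambda=\eta/2$. The sample is large enough because

$$\frac{\ln(1/p_j)}{\lambda p_js_j^2}=O\left(\Big(\frac34\Big)^j\,\frac{j+\ln(1/(\eta\tau))}{\eta^2\tau s^2}\right),$$

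and the total failure probability is at most $\beta\sum_jp_j\le\beta$.

For $v\in(\tau3^{-j-1},\tau3^{-j}]$ we have $(1-\eta/2)v-p_j\ge(1-\eta)v$. Taking $t=u_{D_1}(v)$ therefore gives $u_{D_2}((1-\eta)v)\ge u_{D_1}(v)-s_j$. This also holds trivially when $s_j>2$. Averaging over $v\in(0,\tau]$, the total loss is at most $\sum_j\frac23 3^{-j}s_j=s$. ∎

## 3 Learning a Convex Combination

Our main result has the same hypothesis as Theorem 1.

**Theorem 2** *Suppose some convex combination of $K_1,\dots,K_n$ is $(\epsilon,\gamma,\tau)$-good for $P$. There is an algorithm that draws*

$$m=O\left(\frac{\epsilon+\delta}{\eta^2\gamma^2\delta^2}\ln\frac n{\tau\delta}\ln\frac1\delta\right)\ \text{labeled examples and}\quad d=O\left(\frac1{\eta^4\tau\gamma^2}\ln\frac n\delta\ln\frac1{\eta\tau}\right)\ \text{landmarks},$$

*and outputs a vector $v\in\mathbb R^d$ and a probability vector $\hat\alpha$ with at most $k=O(\ln(1/\delta)/(\eta\gamma)^2)$ nonzero entries. It runs in time $(nd)^{O(k)}$. With probability at least $1-\delta$, the separator $\hat\alpha\otimes v$ has error at most $\epsilon+\delta$ at $L_1$ margin $(1-\eta)\gamma$ under $\phi^S(P)$, and:*

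*(a) if the landmarks are labeled, $K_{\hat\alpha}$ is $(\epsilon+\delta,(1-\eta)\gamma,(1-\eta)\tau)$-good for $P$;*

*(b) if the landmarks are unlabeled, $K_{\hat\alpha}$ is $(\epsilon+\delta,(1-\eta)\gamma,(1-\eta)\tau/2)$-good for $(P,P^\circ)$.*

To read these bounds, fix $\delta$ and $\eta$ and let $n\ge2$. Part (a) recovers the original notion of goodness from $O(\log n\,\log(2/\tau)/(\tau\gamma^2))$ labels. Part (b) uses only $O(\log(n/\tau)/\gamma^2)$ labels, which is within the $O(\log(nd)/\gamma^2)$ bound that Theorem 1 gives for learning just a classifier. For fixed $\gamma$, the running time is polynomial in $n$ and $1/\tau$.

The obstacle is that weights fitted to the landmarks are defined only on the landmarks, whereas Definition 1 asks for representatives of mass $\tau$ in the population. So we first prove a version of Theorem 1 that holds for all combinations at once, and in both directions.

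**Theorem 3** *Let $S$ consist of $d\ge C\ln(n/\delta)\ln(1/(\eta\tau))/(\eta^4\tau\gamma^2)$ draws from $Q$. With probability at least $1-\delta$, the following holds for every $\alpha$ and both orderings $(Q_1,Q_2)$ of $Q,Q_S$. If $K_\alpha$ is $(\epsilon,\gamma,\tau)$-good for $(P,Q_1)$, then it is $(\epsilon+\delta,(1-\eta)\gamma,(1-\eta)\tau)$-good for $(P,Q_2)$.*

**Proof:** Let $\Omega=[n]\times Z$, let $\pi$ be the product of the uniform distribution and $P$, and let $h((i,z),z')=A_i(z,z')$. Apply Lemma 2 to $D=Q$ with $N=n/\delta$, $\beta=\delta$ and $s=\eta\gamma$, and assume its conclusion. Write $\gamma'=(1-\eta)\gamma$ and $\tau'=(1-\eta)\tau$.

Let $R_1$, of mass $\tau$, witness the goodness of $K_\alpha$ for $(P,Q_1)$. Let $g_1$ be its margin function and $G=\{g_1\ge\gamma\}$, so that $P(G)\ge1-\epsilon$. We may assume $P(G)>\delta$, since otherwise $\epsilon+\delta\ge1$. Consider the nonempty set of densities

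$$W=\{\mu:\ 0\le\mu\le\mathbf 1_G/\delta,\ \mathbf E_P[\mu]=1\}.$$

For $\mu\in W$ put $f_\mu(z')=\mathbf E_{z\sim P}[\mu(z)A_\alpha(z,z')]$. This function is in $\mathcal F$, with density $q(i,z)=n\alpha_i\mu(z)$. Moreover,

$$T_\tau(Q_1,f_\mu)\ge\mathbf E_{Q_1}[R_1f_\mu]/\tau=\mathbf E_P[\mu g_1]\ge\gamma .$$

Hence $T_{\tau'}(Q_2,f_\mu)\ge\gamma'$ for every $\mu\in W$. That is,

$$\inf_{\mu\in W}\ \max_{0\le R\le1,\ \mathbf E_{Q_2}R=\tau'}\ \frac1{\tau'}\mathbf E_{z\sim P,\,z'\sim Q_2}[\mu(z)R(z')A_\alpha(z,z')]\ \ge\ \gamma' .$$

The two feasible sets are convex and weakly compact in $L^2(P)$ and $L^2(Q_2)$. The payoff is bilinear and weakly continuous in each argument. By the minimax theorem [21], there is a single $R_2$ of mass $\tau'$ whose margin function $g_2$ satisfies $\mathbf E_P[\mu g_2]\ge\gamma'$ for all $\mu\in W$.

Let $E=G\cap\{g_2<\gamma'\}$. If $P(E)\ge\delta$, then $\mu=\mathbf 1_E/P(E)$ lies in $W$ and violates this inequality. So $P(g_2<\gamma')\le\epsilon+\delta$. ∎

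Taking $n=1$ and $Q=P^\circ$ here shows that the combination in Theorem 2(b) can be reused on its own: it gives a large-margin separator on fresh unlabeled landmarks.

Next we replace $P$ by the empirical distribution $\hat P$ of $m$ examples.

**Lemma 3** *Fix $Q$ and let $m\ge C(\epsilon+\delta)\ln(n/(\tau\delta))\ln(1/\delta)/(\eta\gamma\delta)^2$. With probability at least $1-\delta$, for all $\alpha$, all $R$ of mass at least $\tau$, and both orderings $(P_1,P_2)$ of $P,\hat P$,*

$$P_1(g_{\alpha,R}<\gamma)\le\epsilon\quad\Longrightarrow\quad P_2(g_{\alpha,R}<(1-\eta)\gamma)\le\epsilon+\delta .$$

**Proof:** Let $\pi$ be the product of the uniform distribution on $[n]$ and $Q$, and let $h((i,z'),z)=-A_i(z,z')$. Then $-g_{\alpha,R}\in\mathcal F$ for $N=2n/\tau$, with density $n\alpha_iR(z')/\mathbf E_Q[R]$. Apply Lemma 1 with $s=\eta\gamma/2$, $p=\delta/4$, $\lambda=\delta/(4(\epsilon+\delta))$, $\beta=\delta$ and $t=-(1-\eta)\gamma$. It gives

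$$P_2(g_{\alpha,R}\le(1-\eta)\gamma)\le\frac{\epsilon+\delta/4}{1-\lambda}\le\epsilon+\delta.\qquad∎$$

**Proof of Theorem 2:** For (a) take $Q=P$. For (b) take $Q=P^\circ$ and replace $\tau$ by $\tau/2$. In both cases we can draw $S$ from $Q$, and some $K_\alpha$ is $(\epsilon,\gamma,\tau)$-good for $(P,Q)$. Put

$$\epsilon_j=\epsilon+j\delta/8,\qquad\gamma_j=(1-j\eta/8)\gamma,\qquad\tau_j=(1-j\eta/8)\tau,$$

and say *good at level $j$* for $(\epsilon_j,\gamma_j,\tau_j)$-good. An application of Theorem 3 or Lemma 3, with $\delta/8$ and $\eta/8$ in place of $\delta$ and $\eta$, raises the level by one. We make four such applications, so the total failure probability is at most $\delta/2$. Lemma 3 is applied conditionally on $S$.

By Theorem 3, $K_\alpha$ is good at level 1 for $(P,Q_S)$. By Lemma 3, it is good at level 2 for $(\hat P,Q_S)$. Let $R$ be a witness of mass $\tau_2$. Margins below are computed with respect to $Q_S$.

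*The algorithm.* Let $s=\eta\gamma/8$ and $k=\lceil2s^{-2}\ln(24/\delta)\rceil$. For each sequence $(i_1,j_1),\dots,(i_k,j_k)$ in $[n]\times[d]$, let $\hat\alpha$ be the empirical distribution of $i_1,\dots,i_k$, and set

$$u(z)=\frac1k\sum_{t=1}^kA_{i_t}(z,z'_{j_t}),\qquad G=\{u\ge\gamma_3\}.$$

Accept the sequence if $\hat P(G)\ge1-\epsilon_3$ and some $R':S\to[0,1]$ of mass $\tau_2$ satisfies

$$\mathbf E_{\hat P}\big[\mathbf 1_G\,[\gamma_5-g_{\hat\alpha,R'}]_+\big]\le s\delta/8 .\tag{2}$$

Finding $R'$ is a linear program. For the first accepted sequence, output $\hat\alpha$ and the vector $v$ obtained from $R'$ as in (1). The total time is $(nd)^k\,\mathrm{poly}(n,m,d,k)=(nd)^{O(k)}$.

*Some sequence is accepted.* Draw all indices independently, $i_t$ from $\alpha$ and $j_t$ with probability proportional to $R(z'_{j_t})$. For each $z$, the mean of $u(z)$ is $g_{\alpha,R}(z)$. So a point of margin at least $\gamma_2$ falls outside $G$ with probability at most $e^{-ks^2/2}\le\delta/24$. By Markov's inequality, $\hat P(G)\ge1-\epsilon_3$ with probability at least $2/3$.

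For $z\in G$ we have $\gamma_5-g_{\hat\alpha,R}(z)\le u(z)-g_{\hat\alpha,R}(z)-2s$. For each fixed $z$, the difference $u(z)-g_{\hat\alpha,R}(z)$ is an average of $k$ independent mean-zero variables in $[-2,2]$. By Hoeffding's inequality,

$$\mathbf E\,[u(z)-g_{\hat\alpha,R}(z)-2s]_+\le\int_{2s}^\infty e^{-ky^2/8}\,dy\le\frac2{ks}e^{-ks^2/2}\le\frac{s\delta}{24}.$$

Thus $R'=R$ satisfies (2) with probability at least $2/3$, and some sequence meets both conditions.

*Every accepted sequence works.* By (2), $\hat P(G\cap\{g_{\hat\alpha,R'}<\gamma_6\})\le\delta/8$. So $R'$ witnesses that $K_{\hat\alpha}$ is good at level 6 for $(\hat P,Q_S)$. By Lemma 3, the same $R'$ witnesses level 7 for $(P,Q_S)$, which by (1) proves the claim about $\hat\alpha\otimes v$. Finally, by Theorem 3, $K_{\hat\alpha}$ is good at level 8 for $(P,Q)$. ∎

The closest earlier result is that of Kar and Jain [12, Theorem 3], who compare landmark and population losses uniformly over a family of transfer functions. Their bound is quadratic in the weight bound and the Lipschitz constant of the loss, and linear in the sup-norm metric entropy of the family. Carried over to convex combinations, where that entropy can be linear in $n$, it has order $n/(\tau\gamma)^2$ up to logarithms. Theorem 3 is logarithmic in $n$ and nearly linear in $1/\tau$.

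Bellet, Habrard and Sebban [6] learn a good bilinear similarity when the representative points are supplied in advance. Nicolae et al. [19] learn a parametric similarity jointly with a separator, and bound the loss of the resulting classifier. Here the representatives are unknown, and the guarantee concerns the similarity function itself. Our use of minimax over bounded densities follows the proof of the hard-core lemma [11], and the enumeration of sparse mixtures follows [2, 16].

## 4 Lower Bounds

Theorem 2(a) uses more labels and more time than are needed to learn a classifier. We now show that both costs are inherent, even when $\epsilon=0$. A learner is required to succeed with probability $2/3$.

For a uniform sign vector $\xi$ we have $\mathbf E\langle\xi,w\rangle^4\le3\|w\|_2^4$, so the Paley–Zygmund inequality gives

$$\Pr\big[|\langle\xi,w\rangle|\ge\|w\|_2/2\big]\ge3/16.\tag{3}$$

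This lets us force a probability vector to be nearly uniform. The device is a Euclidean version of a gadget used for games in [2, 7]. Write $\bar\xi$ for the average coordinate of $\xi$.

**Lemma 4** *Let $a$ be a probability vector on $[B]$ and let $s>0$. If $s+\frac14\sum_ba_b(\xi_b-\bar\xi)>0$ for at least a $37/40$ fraction of $\xi\in\{\pm1\}^B$, then $\sum_b(a_b-1/B)^2\le64s^2$.*

**Proof:** The expression equals $s+\frac14\langle\xi,w\rangle$, where $w_b=a_b-1/B$. If $\|w\|_2>8s$, then by (3) and symmetry it is negative with probability at least $3/32>3/40$. ∎

**Theorem 4** *There are constants $c,\gamma_0>0$ such that the following hold for all $\tau\le1/3$, even if the learner knows the marginal distribution of $x$.*

*(a) Let $n=2$, and suppose some combination is promised to be $(0,1,\tau)$-good. Finding one that is $(1/2,\gamma',\tau')$-good for some $\gamma',\tau'>0$ requires $1/(3\tau)$ random labeled examples in the worst case.*

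*(b) Let $\gamma\le\gamma_0$ and $n\ge\gamma^{-3}$, and suppose some combination is promised to be $(0,\gamma,\tau)$-good. Finding one that is $(1/40,\gamma/2,(1-c)\tau)$-good requires $\Omega(\log n/(\tau\gamma^2))$ random labeled examples in the worst case.*

By part (a), the logarithmic dependence on $1/\tau$ in Theorem 2(b) is impossible once representatives must vote with their true labels. Part (b) matches Theorem 2(a), with $\delta=1/40$ and $\eta=c$, up to a factor $O(\log(1/\tau))$.

**Proof:** (a) Let $x_0$ have mass $1-\tau$ and label $1$. Let $x_1$ have mass $\tau$ and a label $y$ chosen uniformly at random. Put $K_{\pm}(x_0,x_1)=\pm1$, $K_\pm(x_1,x_1)=1$ and $K_\pm(\cdot,x_0)=0$. Then $K_y$ is $(0,1,\tau)$-good. The margin of $x_0$ can be positive only if $y(\alpha_+-\alpha_-)>0$, and $y$ is revealed only by drawing $x_1$. With $M$ examples, the success probability is thus at most $(1+M\tau)/2$.

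(b) Let $k=\lfloor(80\gamma)^{-2}\rfloor$. We use a standard Kashin-type matrix [13], namely $H\in\{\pm1\}^{B\times k}$ with $k\le B=O(k)$ such that

$$\|Hw\|_2\le C_1\sqrt B\,\|w\|_2,\qquad\|Hw\|_1\ge B\|w\|_2/40\qquad\text{for all }w.\tag{4}$$

To see that one exists, choose $H$ at random. For a suitable absolute $C_1$, the first inequality holds with probability at least $3/4$ [23, Theorem 4.4.5]. For a fixed unit $w$, (3) and Hoeffding's inequality give $\|Hw\|_1\ge B/20$ except with probability $e^{-B/100}$. If $B/k$ is a large constant, then with probability at least $3/4$ this holds on a $1/(40C_1)$-net of the unit sphere of size $e^{O(k)}$. By the first inequality, passing from the net to the sphere loses at most $B/40$.

*Construction.* Let $L=\lfloor\log_2(n/B)\rfloor=\Omega(\log n)$ and $U=[k]\times[L]$. The domain has four parts, each carrying a uniform distribution:

- the set $U$, of mass $\tau/2$;
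- a point $x_0$, of mass $\tau/2$;
- a point $x_1$, of mass $(1-\tau)/2$;
- the cube $\Xi=\{\pm1\}^B$, of mass $(1-\tau)/2$.

The labels on $U$ are given by a uniformly random $y\in\{\pm1\}^U$. All other labels are $1$.

Index the similarity functions by $i=(b,\sigma)\in[B]\times\{\pm1\}^L$, adding duplicates to reach $n$. Define $h_i(j,l)=H_{bj}\sigma_l$ on $U$. For $u\in U$, $\xi\in\Xi$ and $x'\in\Xi\cup\{x_1\}$, set

$$\begin{gathered}K_i(u,x_0)=K_i(x_1,u)=h_i(u),\qquad K_i(\xi,x_0)=2\gamma+\tfrac14(\xi_b-\bar\xi),\\K_i(x_0,x_0)=1,\qquad K_i(x_1,x')=-1.\end{gathered}$$

All other values are $0$. Given $\alpha$, write $f=\sum_i\alpha_ih_i$ and $a_b=\sum_\sigma\alpha_{b,\sigma}$.

*The promise holds.* The convex set $\{H^\top e/B:e\in[-1,1]^B\}$ has support function $\|Hw\|_1/B$. By (4), it contains the Euclidean ball of radius $1/40$. Since $2\gamma\sqrt k\le1/40$, for each $l$ there is $e^l\in[-1,1]^B$ with $H^\top e^l/B=2\gamma\,y(\cdot,l)$. Take

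$$\alpha_{b,\sigma}=\frac1B\prod_l\frac{1+\sigma_le^l_b}2 .$$

Then $f=2\gamma y$ and $a$ is uniform. With $R$ the indicator of $U\cup\{x_0\}$, the point $x_0$ has margin $1/2$ and every other point has margin $\gamma$.

*A successful output is correlated with $y$.* Let $K_\alpha$ be $(1/40,\gamma/2,(1-c)\tau)$-good, with witness $R$ of mass $(1-c)\tau$. Write $\mathbf E_U$ for the average over $U$, and put $\rho=(\mathbf E_Uf^2)^{1/2}$.

At least a $37/40$ fraction of $\Xi$ has positive margin, so Lemma 4 gives $\sum_ba_b^2\le256\gamma^2+1/B=O(\gamma^2)$. Each $f(\cdot,l)$ equals $H^\top e$ for some $e$ with $|e_b|\le a_b$. By (4), $\rho\le C_2\gamma$ for an absolute constant $C_2$.

Let $\nu$ be the mass that $R$ places on $\Xi\cup\{x_1\}$. The point $x_1$ must have margin at least $\gamma/2$, so

$$\tfrac\tau2\,\mathbf E_U[Ryf]-\nu\ge\tfrac\gamma2(1-c)\tau .$$

Hence $\mathbf E_U[Ryf]\ge(1-c)\gamma$. Also $\nu\le\tau\rho/2\le c\tau$, provided $\gamma_0\le2c/C_2$. Since $x_0$ contributes mass at most $\tau/2$, it follows that $\mathbf E_U[R]\ge1-4c$. By Cauchy–Schwarz,

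$$\mathbf E_U[yf]\ge(1-c)\gamma-2\sqrt c\,C_2\gamma\ge\gamma/2$$

for small enough $c$. So success implies $\chi\ge1/(2C_2)$, where $\chi=\mathbf E_U[yf]/\rho$, with $\chi=0$ if $f=0$.

*Correlation requires labels.* Condition on the sample and the learner's coins, and suppose $J$ points of $U$ were seen. The remaining labels are independent uniform signs, so $\mathbf E(\sum_uy_uf(u))^2\le(J+1)\sum_uf(u)^2$. With $M$ examples we have $\mathbf EJ\le M\tau/2$, and hence $\mathbf E\chi^2\le(M\tau/2+1)/(kL)$. Markov's inequality gives

$$\frac23\le\frac{4C_2^2(M\tau/2+1)}{kL}.$$

For small enough $\gamma_0$, this forces $M=\Omega(kL/\tau)$. ∎

We turn to running time, where the learner may sample from $P$ and evaluate the $K_i$. The PCP theorem [3] gives a $\theta>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\theta$ fraction of the clauses. Randomized Gap-ETH [10, 17], in its bounded-occurrence form, asserts that for some constants $\theta,\Delta$ this task needs randomized time $2^{\Omega(M)}$ on formulas with $M$ clauses in which each variable occurs at most $\Delta$ times.

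**Theorem 5** *(a) For every $\rho\in(0,1)$ there is a $\tau>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no $\mathrm{poly}(n)$-time learner, promised a $(0,n^{-2},\tau)$-good combination, can find one that is $(1-\rho,\gamma',\tau')$-good for some $\gamma',\tau'>0$.*

*(b) Assume randomized Gap-ETH, and let $F$ be any function. No learner running in time $F(\gamma)(n/\tau)^{o(1/\gamma^2)}$, promised a $(0,\gamma,\tau)$-good combination, can find one that is $(1/40,\gamma',\tau')$-good for some $\gamma',\tau'>0$.*

For constant $\delta$ and $\eta$, the algorithm of Theorem 2 runs in time $F(\gamma)(n/\tau)^{O(1/\gamma^2)}$, so part (b) is tight. Both reductions treat $\alpha$ and $R$ as two provers answering for blocks of clauses, as in birthday repetition [1, 7]. The same exponent appears in [9] for proper agnostic learning of halfspaces. There the hardness comes from noise, whereas our instances have $\epsilon=0$.

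**Proof:** A *block* is a list of clauses. An *option* for a block chooses, for each of its clauses, one of the at most seven satisfying assignments of that clause. We repeat options where necessary so that all blocks have equally many. Options $i,j$ *conflict* if $i$ gives some variable a value and $j$ gives it the opposite value. Let $c_{ij}\in\{0,1\}$ indicate a conflict. A satisfying assignment of the formula designates one *honest* option per block, and honest options never conflict.

In both reductions the similarity functions are indexed by options, $P$ is uniform, and the last coordinate of each point is an option. All labels are $1$. (To balance the classes, append a uniform sign to each point, use it as the label, and multiply each similarity by both signs. Margins are unchanged.) A witness $R$ induces a distribution $r$ on last coordinates. Write $a_b$ and $r_b$ for the total weights that $\alpha$ and $r$ give to block $b$, and let $V=\sum_{i,j}\alpha_ir_jc_{ij}$.

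(a) Choose $t$ with $(1-\theta/2)^t<\rho/2$. The blocks are all $k=M^t$ tuples of $t$ clauses, each with $7^t$ options. Let $I$ be the set of all options, so $n=|I|=7^tk$. On $X=[k]^2\times I$ define

$$K_i\big((b,b',\cdot),(\cdot,\cdot,j)\big)=49^{-t}\,\mathbf 1[i\text{ belongs to }b,\ j\text{ belongs to }b']-c_{ij}.$$

The margin of $(b,b',\cdot)$ is $49^{-t}a_br_{b'}-V$. Suppose the formula is satisfiable. Taking $\alpha$ uniform on honest options, and $R$ the indicator of an honest last coordinate, gives a $(0,n^{-2},7^{-t})$-good combination.

Now suppose the learner succeeds, so that at least $\rho k^2$ pairs $(b,b')$ have positive margin. Let $\mathcal B$ and $\mathcal B'$ be the $\lceil\rho k/2\rceil$ blocks with largest $a_b$ and largest $r_{b'}$, respectively. Fewer than $\rho k^2$ pairs have either block ranked strictly before position $\lceil\rho k/2\rceil$. So some pair of positive margin has neither, and by monotonicity all of $\mathcal B\times\mathcal B'$ has positive margin.

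Let $i_b$ be the option of $b$ heaviest under $\alpha$, and $j_{b'}$ the option of $b'$ heaviest under $r$. On $\mathcal B\times\mathcal B'$ we have

$$\alpha_{i_b}r_{j_{b'}}\ge49^{-t}a_br_{b'}>V,$$

so $i_b$ and $j_{b'}$ do not conflict. Give each variable a value assigned to it by some $i_b$ with $b\in\mathcal B$, or an arbitrary value if there is none. This assignment is computed from $\alpha$ alone. On a clause appearing in both $\mathcal B$ and $\mathcal B'$, it agrees with the satisfying assignment chosen by some $j_{b'}$.

By the choice of $t$, each of $\mathcal B,\mathcal B'$ covers more than a $1-\theta/2$ fraction of the clauses. So the assignment satisfies more than a $1-\theta$ fraction. Since this can be verified, $\mathrm{NP}=\mathrm{RP}$.

(b) Fix a small constant $\kappa\le1/2$ with $6\Delta(512\kappa^2+8\kappa)<\theta$. Let $k$ be a large constant and $\gamma=\kappa/\sqrt k$. Call an ordered pair of clauses *linked* if they share a variable, including a clause paired with itself. There are at most $3\Delta M$ linked pairs.

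Assign each clause independently to one of $k$ *left* blocks and to one of $k$ *right* blocks. With probability $1-o(1)$ as $M\to\infty$, each block has at most $2M/k$ clauses, and each left–right pair of blocks carries at most $6\Delta M/k^2$ linked pairs. This follows from Chebyshev's inequality, since each count has variance $O(M)$. Abort if it fails. Otherwise give every block $J=7^{\lceil2M/k\rceil}$ options.

The $n=kJ$ left options index the similarity functions. A point is a triple consisting of $e\in\{0,1,2\}$, a vector $\xi\in\{\pm1\}^k$ and a right option. Writing $b(i)$ for the block of option $i$, define

$$K_i\big((e,\xi,\cdot),(\cdot,\cdot,j)\big)=\gamma+\begin{cases}-c_{ij}&e=0,\\ \frac14(\xi_{b(i)}-\bar\xi)&e=1,\\ \frac14(\xi_{b(j)}-\bar\xi)&e=2.\end{cases}$$

If the formula is satisfiable, choosing $\alpha$ and $R$ from the honest options as in (a) gives every point margin $\gamma$, with $\tau=1/J$.

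Suppose the learner succeeds. The points with $e=0$ force $V<\gamma$. The other points allow us to apply Lemma 4, with $s=\gamma$, to both $(a_b)$ and $(r_b)$. Call a block *light* if its weight is below $1/(2k)$. Each side then has at most $4k^2\cdot64\gamma^2=256\kappa^2k$ light blocks.

Independently for each left block $b$, draw an option $i_b$ from $\alpha$ conditioned on $b$, choosing arbitrarily if $a_b=0$. For the analysis only, draw $j_{b'}$ from $r$ in the same way. Among pairs of blocks neither of which is light, the expected number of conflicts is at most $4k^2V<4k^2\gamma$. So with probability at least $1/2$, at most $(512\kappa^2+8\gamma)k^2$ pairs $(i_b,j_{b'})$ conflict in total.

Give each variable the value that the chosen left option assigns to it in the first clause containing it. A clause is then satisfied unless it is the right member of a linked pair whose two chosen options conflict. So at most $6\Delta(512\kappa^2+8\gamma)M<\theta M$ clauses are violated. Repeating a constant number of times solves the gap problem.

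Finally, $n/\tau=kJ^2=2^{O(M/k)}$ and $1/\gamma^2=k/\kappa^2$. The total time is therefore $O(2^{\zeta M})$, where $\zeta>0$ can be made arbitrarily small by taking $k$ large. This contradicts Gap-ETH. ∎

## 5 Open Questions and Discussion

The answer to the question of [5] depends on the resource. The logarithmic dependence on $n$ can be kept while learning a combination that is good in the original sense. The logarithmic dependence on $1/\tau$ cannot be kept, although it can if representatives may vote with either sign. Polynomial running time in all parameters is impossible for the original notion unless $\mathrm{NP}=\mathrm{RP}$.

At constant accuracy, a factor $O(\log(1/\tau))$ separates Theorem 2(a) from Theorem 4(b). Can it be removed? We have also not determined the best dependence on $\delta$ and $\eta$.

The reductions in Theorem 5 use the fact that representatives vote with their true labels. They leave open whether the guarantee of Theorem 2(b) can be achieved in time polynomial in $1/\gamma$ and the other parameters when $\epsilon=0$. This would give a single reusable similarity function at essentially the cost of learning a classifier.
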